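\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ldim}{\underline{\widetilde{\dim}}_Q^{\,r}(P;S)}

\begin{document}
\title[Sharp Lower Rates for Constrained Quantization]
{Sharp Lower Rates for Constrained Quantization of Sources of Codimension Less than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a compactly supported probability on $\R^D$, $D\ge2$, and let $S$ be
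any nonempty closed set disjoint from its support. Let $\mu$ be the image of $P$
under a nearest-point map onto $S$. For $0<r<\infty$, let $\Delta_{n,r}$ be the
excess of the optimal $r$th-power error of $n$ centers in $S$ over its limit.
Qian bounded $\Delta_{n,r}$ from below under a growth condition on the
constraint. We assume instead that $P(B(x,t))\le Mt^{D-1+\kappa}$ with
$0<\kappa\le1$, and prove
\[
 \Delta_{n,r}\ge c\,q_{n,1}(\mu)^{1+1/\kappa},
\]
where $q_{n,1}$ is the ordinary quantization error. If also
$\mu(B(y,t))\le Mt^d$, where $d=j+\sigma\le D-1$, $j\ge0$ is an integer and
$0<\sigma\le1$, then $\Delta_{n,r}\ge cn^{-1/h}$ with
\[
 h=\frac{\kappa d}{\kappa+d}\quad(d\le1),\qquad
 h=\frac{\kappa}{1+\kappa}\Bigl(j+\frac{2\sigma}{1+\sigma}\Bigr)\quad(d>1).
\]
The exponent is best possible for all these parameters, as a bound for the lower
constrained quantization dimension in terms of Hausdorff dimensions. No positive
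bound exists for $\kappa=0$. For bounded densities and noninteger $d$, the
estimate improves the known rate $n^{-2/d}$ even when $S$ is convex. In the plane,
a bounded density and an Ahlfors $d$-regular $\mu$ give
$\Delta_{n,r}\asymp n^{-1-1/d}$ for every such $S$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and the problem}
The rate at which a probability can be approximated by $n$ points is governed by
its dimension; the standard reference is Graf and Luschgy~\cite{GL}. If the points
have to lie in a closed set $S$, the error usually has a positive limit, and the
object of study becomes the excess over that limit. Pandey and
Roychowdhury~\cite{PR1,PR2} computed this excess for several explicit sources and
constraints.

The closest earlier work is that of Qian~\cite{Q}, who compares the excess with
the ordinary quantization error of the projected measure $\mu$. The upper
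comparison \cite[Theorem~1]{Q} holds for every closed $S$. The lower comparison
\cite[Theorem~2]{Q} assumes that the cost of a center grows like the power $\beta$
of its distance from the nearest point. If $\mu$ has dimension $d$, it gives the
rate $n^{-\beta/d}$. The assumption is verified in \cite{Q}, with $\beta=2$, for
convex constraints and near uniformly prox-regular ones. Under uniform growth,
the same rate follows from a general distortion bound of Riegler, Koliander and
B\"olcskei~\cite{RKB}. Exact constants are known in related settings with more
regularity, namely for rectifiable measures~\cite{Ay} and for Bregman divergences
of strictly convex $C^2$ functions~\cite{BP}.

We ask what can be said when nothing is assumed about $S$, and whether
$n^{-\beta/d}$ is the right rate. Both answers depend on the dimension of the
source, which does not appear in that rate. If this dimension exceeds $D-1$, no
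growth condition is needed, and we find the optimal lower exponent as a function
of the dimensions of $P$ and $\mu$. The exponent involves the integer and
fractional parts of $d$ separately. If the source has dimension $D-1$, no
power-law lower bound holds for general $S$.

Several ingredients are known. The convexity of $|x|^2-\dist(x,S)^2$ goes back to
Asplund~\cite{As}. Lemma~\ref{lem:modulus} is a version for singular measures of
standard estimates for convex functions \cite[Chapter~6]{EG}. Averaged oscillation
bounds of this kind were used in optimal transport by Carlier, Delalande and
M\'erigot~\cite{CDM}. Bounding a subgradient by the polar of a John ellipsoid is a
usual step in the theory of the Monge--Amp\`ere equation~\cite{Gu}. The new steps
are the estimate over all Voronoi cells in Proposition~\ref{prop:cells} and the
constructions showing that it gives the optimal exponent.

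\subsection{Notation and main results}
We use the notation of \cite{Q}. Throughout, $D\ge2$ and $0<r<\infty$. The Borel
probability $P$ has compact support $K\subset\overline B(0,R)\subset\R^D$, and
$S\subset\R^D$ is nonempty and closed. Put $b(x)=\dist(x,S)$. Fix a Borel map
$T:K\to S$ with $|x-T(x)|=b(x)$, and let $\mu=T_*P$. Let $\Acal_n(S)$ be the family
of nonempty subsets of $S$ with at most $n$ points, and set
\begin{gather*}
 e_{n,r}=\inf_{\alpha\in\Acal_n(S)}\|\dist(\cdot,\alpha)\|_{L^r(P)},\qquad
 L_r=\|b\|_{L^r(P)},\qquad \Delta_{n,r}=e_{n,r}^r-L_r^r,\\
 q_{n,1}(\mu)=\inf_{\alpha\in\Acal_n(\R^D)}\int\dist(y,\alpha)\,d\mu(y).
\end{gather*}
If $L_r>0$, then $e_{n,r}-L_r\asymp\Delta_{n,r}$, and the lower constrained
quantization dimension is
\[
 \ldim=\liminf_{n\to\infty}\frac{\log n}{-\log(e_{n,r}-L_r)}
      =\liminf_{n\to\infty}\frac{\log n}{-\log\Delta_{n,r}}.
\]
It is zero if the excess eventually vanishes. The dimension defined in \cite{Q}
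through $\Delta_{n,r}^{1/r}$ is $r$ times this number.

A finite measure $\nu$ is \emph{$s$-Frostman} if $\nu(B(x,t))\le Mt^s$ for some
$M$, all $x$ and all $t>0$. The letters $c,C$ denote positive constants. They may
depend on the fixed measures, sets and exponents, but not on $n$, on a codebook,
or on a scale parameter.

For $r\ge1$, \cite[Theorem~1]{Q} gives $\Delta_{n,r}\le Cq_{n,1}(\mu)$. Our first
result bounds the excess from below by a power of the same quantity.

\begin{theorem}[Converse projection estimate]\label{thm:converse}
Let $P$ be $(D-1+\kappa)$-Frostman, $0<\kappa\le1$. If $r>2$, assume
$K\cap S=\varnothing$. Then, for every $n\ge1$,
\[
 \Delta_{n,r}\ge c\,q_{n,1}(\mu)^{1+1/\kappa}.
\]
\end{theorem}

A ball estimate for $\mu$ gives more. Write $d>0$ as $d=j+\sigma$, with
$j=\lceil d\rceil-1$ and $0<\sigma\le1$. For $0\le\kappa\le1$, define
\begin{equation}\label{eq:h}
 h(\kappa,d)=
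 \begin{cases}
 \dfrac{\kappa d}{\kappa+d},&0<d\le1,\\[8pt]
 \dfrac{\kappa}{1+\kappa}\Bigl(j+\dfrac{2\sigma}{1+\sigma}\Bigr),&d>1.
 \end{cases}
\end{equation}
This function is continuous. The main result is the following.

\begin{theorem}[Lower rate for an arbitrary constraint]\label{thm:main}
Let $0<\kappa\le1$ and $0<d\le D-1$. Let $F\subset K$ be a Borel set with $P(F)>0$
such that $P|_F$ is $(D-1+\kappa)$-Frostman and $T_*(P|_F)$ is $d$-Frostman. If
$r>2$, assume $\inf_Fb>0$. Then, for every $n\ge1$,
\[
 \Delta_{n,r}\ge c\,n^{-1/h(\kappa,d)}.
\]
\end{theorem}

Write $\dim_H^*\mu=\inf\{\dim_HA:A\text{ Borel},\ \mu(A)=1\}$.

\begin{corollary}\label{cor:dim}
Let $0<\kappa\le1$, $0<d\le D-1$ and $K\cap S=\varnothing$. Suppose that $P$
vanishes on Borel sets of Hausdorff dimension less than $D-1+\kappa$, and that
$\dim_H^*\mu\ge d$. Then $\ldim\ge h(\kappa,d)$. In particular, if $P$ is
absolutely continuous, then
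\begin{equation}\label{eq:ac}
 \ldim\ge\frac j2+\frac\sigma{1+\sigma}.
\end{equation}
\end{corollary}

The right side of \eqref{eq:ac} equals $d/2$ when $d$ is an integer and is larger
otherwise. For a bounded density and a $\frac12$-Frostman projected measure, for
instance, \cite{Q} gives $\Delta_{n,2}\ge cn^{-4}$ when $S$ is convex.
Theorem~\ref{thm:main} gives $\Delta_{n,2}\ge cn^{-3}$ for every closed $S$.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $0\le\kappa\le1$ and $0<d\le D-1$. There are $P$ and $S$ with
$K\cap S=\varnothing$ such that:
\begin{enumerate}
\item every point of $K$ has a unique nearest point in $S$;
\item $P$ is $k'$-Frostman for all $0<k'<D-1+\kappa$, and $\mu$ is $d'$-Frostman
for all $0<d'<d$;
\item $\ldim=h(\kappa,d)$ for every $0<r<\infty$.
\end{enumerate}
If $\kappa=1$ or $d\le\kappa$, one can take $S$ convex, with \textup{(2)} valid at
the endpoint exponents and $\Delta_{n,r}\asymp n^{-1/h(\kappa,d)}$.
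\end{theorem}

Thus Corollary~\ref{cor:dim} is sharp for all its parameters. Since $h(0,d)=0$,
the threshold $D-1$ cannot be lowered. The exponent in Theorem~\ref{thm:converse}
is also optimal (Remark~\ref{rem:optimal}). In the plane, the rate of
Theorem~\ref{thm:main} is exact for a whole class of constraints.

\begin{theorem}[Planar constraints]\label{thm:plane}
Let $D=2$ and $K\cap S=\varnothing$. There is an integer $N\ge1$ such that
\begin{equation}\label{eq:plane}
 \Delta_{Nn,r}\le\frac Cn\,q_{n,1}(\mu)\qquad(n\ge1).
\end{equation}
If moreover $P$ has a bounded density and $\mu$ is Ahlfors $d$-regular,
$0<d\le1$, then $\Delta_{n,r}\asymp n^{-1-1/d}$.
\end{theorem}

Section~\ref{sec:prelim} studies the quadratic excess. Section~\ref{sec:upper}
proves the planar upper estimate, and Section~\ref{sec:lower} proves the lower
estimates. Section~\ref{sec:examples} constructs the extremal examples. Two
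elementary covering facts and a restriction lemma are in the appendix.

\section{Preliminary Results}\label{sec:prelim}
\subsection{The quadratic excess}
For $x\in\R^D$, $a\in S$ and $\alpha\in\Acal_n(S)$, put
\[
 \Ex(x,a)=|x-a|^2-b(x)^2\ge0,\qquad \Ex(x,\alpha)=\min_{a\in\alpha}\Ex(x,a).
\]
The function $\varphi(x)=|x|^2-b(x)^2=\sup_{a\in S}(2x\cdot a-|a|^2)$ is finite and
convex. Each $\Ex(\cdot,a)$ differs from $\varphi$ by an affine function, so it is
convex too. Expanding the squares gives, for $x,z\in\R^D$ and $a,y\in S$,
\begin{equation}\label{eq:identity}
 2(z-x)\cdot(y-a)=\Ex(z,a)+\Ex(x,y)-\Ex(z,y)-\Ex(x,a).
\end{equation}
In particular,
\begin{equation}\label{eq:polar}
 2(z-x)\cdot(y-a)\le\Ex(z,a)+\Ex(x,y).
\end{equation}

By \cite[Section~2]{Q}, there is a compact set $S_*\subset S$ which contains $T(K)$
and, for every $n$, an optimal codebook for $e_{n,r}$.

\begin{lemma}\label{lem:orders}
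\textup{(i)} Let $F\subset K$ be Borel, and suppose $r\le2$ or $\inf_Fb>0$. For
every $n$ there is $\alpha\in\Acal_n(S)$ with
$\int_F\Ex(x,\alpha)\,dP\le C\Delta_{n,r}$.

\textup{(ii)} Let $K\cap S=\varnothing$ and $A>0$. If $\alpha\in\Acal_n(S)$ and
$\Ex(x,\alpha)\le A$ for $P$-a.e.\ $x$, then
$\Delta_{n,r}\le C_A\int\Ex(x,\alpha)\,dP$.
\end{lemma}
\begin{proof}
We have
\[
 \dist(x,\alpha)^r-b(x)^r
 =\frac r2\int_{b(x)^2}^{b(x)^2+\Ex(x,\alpha)}u^{r/2-1}\,du\ge0.
\]
For (i), take an optimal $\alpha\subset S_*$. The upper limit of integration is
then bounded, so under either hypothesis $u^{r/2-1}\ge c$ when $x\in F$. In (ii),
$u$ stays in a fixed compact subset of $(0,\infty)$, so $u^{r/2-1}\le C_A$.
\end{proof}

\subsection{An averaged modulus of flatness}
For $x\in K$ and $t>0$, let
\[
 \omega(x,t)=\max_{|z-x|\le t}\Ex(z,T(x)).
\]
This is a Borel function of $x$. By \eqref{eq:polar},
$2(z-x)\cdot(a-T(x))\le\Ex(z,T(x))+\Ex(x,a)$. Maximizing over $|z-x|\le t$ yields
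\begin{equation}\label{eq:growth}
 2t\,|a-T(x)|\le\omega(x,t)+\Ex(x,a)\qquad(a\in S).
\end{equation}

\begin{lemma}\label{lem:modulus}
If $P|_F$ is $(D-1+\kappa)$-Frostman, then
\[
 \int_F\omega(x,t)\,dP(x)\le Ct^{1+\kappa}\qquad(0<t\le2).
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the distributional Laplacian of $\varphi$. By convexity it is a
nonnegative Radon measure. Fix $x\in K$ and put $u=\Ex(\cdot,T(x))$. This function
is convex and nonnegative, vanishes at $x$, and has Laplacian $\Lambda$. Hence
$u(z)\le(z-x)\cdot\nabla u(z)$ for a.e.\ $z$. Integration by parts against the
Lipschitz function $\chi(z)=(4t^2-|z-x|^2)_+$, justified by mollification, gives
\[
 2\int_{B(x,2t)}u\,dz\le-\int\nabla\chi\cdot\nabla u\,dz
 =\int\chi\,d\Lambda\le4t^2\Lambda(B(x,2t)).
\]
If $|z-x|\le t$, then $u(z)$ is at most the mean of $u$ over
$B(z,t)\subset B(x,2t)$. Therefore
\begin{equation}\label{eq:laplace}
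 \omega(x,t)\le Ct^{2-D}\Lambda(B(x,2t)).
\end{equation}
By Tonelli's theorem,
\[
 \int_F\Lambda(B(x,2t))\,dP(x)
 =\int_{B(0,R+4)}P(F\cap B(z,2t))\,d\Lambda(z)\le Ct^{D-1+\kappa}.
\]
Together with \eqref{eq:laplace}, this proves the lemma.
\end{proof}

\begin{remark}
By the differentiation theorem for Radon measures, the ratio
$\Lambda(B(x,t))/P(F\cap B(x,t))$ stays bounded as $t\downarrow0$ for $P$-a.e.\
$x\in F$. So \eqref{eq:laplace} gives $\omega(x,t)\le A(x)t^{1+\kappa}$ for $t\le1$,
with $1+\diam S_*\le A(x)<\infty$. Taking $t=(|a-T(x)|/A(x))^{1/\kappa}$ in
\eqref{eq:growth}, we get
\[
 \Ex(x,a)\ge A(x)^{-1/\kappa}|a-T(x)|^{1+1/\kappa}\qquad(a\in S_*).
\]
Thus the growth condition of \cite{Q} holds automatically at order $2$, with
$\beta=1+1/\kappa$. That condition leads only to the exponent $d/\beta$, which is
smaller than $h(\kappa,d)$ unless $d$ is an integer.
\end{remark}

\section{Upper Asymptotics in the Plane}\label{sec:upper}

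\begin{proof}[Proof of \eqref{eq:plane}]
Let $b_0=\min_Kb>0$. For each $x\in K$, the vector $x-T(x)$ has component greater
than $b_0/2$ in one of the four coordinate directions. Sort the points by this
direction, and by the perpendicular strip of width $b_0/4$ that contains $T(x)$.
This divides $K$ into finitely many Borel classes. In each class, after a rigid
motion,
\[
 -b_0/2\le T_2(x)\le-b_0/4,\qquad x_2>0,
\]
where subscripts denote coordinates. Fix one class.

The segment from $T(x)$ to $x$ meets the first axis at a point
$\xi(x)=T(x)+\theta(x-T(x))$ with $c\le\theta\le1$. The point $T(x)$ is also nearest
to $\xi(x)$. Since $|z-a|^2-|z-T(x)|^2$ is affine in $z$,
\[
 \Ex(\xi(x),a)=\theta\,\Ex(x,a)+(1-\theta)|T(x)-a|^2\ge c\,\Ex(x,a)\qquad(a\in S).
\]
For $x,x'$ in the class, apply \eqref{eq:identity} to the points $\xi(x),\xi(x')$
and the centers $T(x'),T(x)$. This gives
\begin{equation}\label{eq:monotone}
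 0\le\Ex(x,T(x'))\le C\bigl(\xi_1(x)-\xi_1(x')\bigr)\bigl(T_1(x)-T_1(x')\bigr).
\end{equation}

Partition the range of $\xi_1$ into $n$ intervals of length at most $C/n$. Let
$\gamma\subset\R$ be the set of first coordinates of an optimal codebook for
$q_{n,1}(\mu)$, and partition $\R$ into the Voronoi intervals of $\gamma$. By
\eqref{eq:monotone}, the pairs $(\xi_1(x),T_1(x))$ form a monotone set. They
therefore meet fewer than $2n$ of the product rectangles, which divide the class
into fewer than $2n$ pieces.

In each piece of positive mass, choose a point $x'$ at which $\dist(T_1,\gamma)$ is
at most its mean over the piece, and use $T(x')$ as a center. By
\eqref{eq:monotone}, the integral of $\Ex(\cdot,T(x'))$ over the piece is at most
$C/n$ times that of $\dist(T_1,\gamma)$. Sum over all pieces and classes, and apply
Lemma~\ref{lem:orders}(ii).
\end{proof}

\section{Lower Asymptotics for Arbitrary Closed Constraints}\label{sec:lower}
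\subsection{Proof of the converse projection estimate}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $q=q_{n,1}(\mu)$, which is at most $\diam S_*$. We may assume $q>0$. Take
$\alpha$ from Lemma~\ref{lem:orders}(i) with $F=K$. Apply \eqref{eq:growth} to a
center nearest to $x$ and integrate. By Lemma~\ref{lem:modulus},
\[
 2tq\le C_1t^{1+\kappa}+C\Delta_{n,r}\qquad(0<t\le1),
\]
where we may take $C_1\ge\diam S_*$. The choice $t=(q/C_1)^{1/\kappa}$ gives
$tq\le C\Delta_{n,r}$, as required.
\end{proof}

\subsection{The cells of a codebook}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $X$ be a random point with law
$P|_F/P(F)$, and let $Y=T(X)$. For $\alpha\in\Acal_n(S)$, $\varepsilon>0$ and
$a\in\alpha$, define
\[
 Z_a=\{z\in\overline B(0,R+1):\Ex(z,a)=\Ex(z,\alpha)\le3\varepsilon\}.
\]
This is the intersection of a ball, a closed Voronoi cell, and a sublevel set of a
convex function. Hence the sets $Z_a$ are compact and convex, and their interiors
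are disjoint.

By \eqref{eq:polar}, a source point well inside $Z_a$ has its projection near $a$.
We first measure depth by the distance to the boundary.

\begin{proposition}\label{prop:boundary}
If $\EE\,\Ex(X,\alpha)\le\varepsilon$, then $\varepsilon\ge cn^{-1/\kappa-1/d}$.
\end{proposition}
\begin{proof}
By Markov's inequality, $X$ lies in some $Z_a$ with probability at least $1/2$.
Choose $t=c_1n^{-1/\kappa}\le1$ with $c_1$ small. By Lemma~\ref{lem:cover}(ii), the
probability that $X$ is within distance $t$ of some $\partial Z_a$ is at most
$Cnt^\kappa\le1/4$. Thus, with probability at least $1/4$, there is $a\in\alpha$ with
$\overline B(X,t)\subset Z_a$. In that case \eqref{eq:polar}, with $x=X$ and $y=Y$,
gives $2t|Y-a|\le3\varepsilon$. The law of $Y$ is $d$-Frostman, so
$1/4\le Cn(\varepsilon/t)^d$.
\end{proof}

For $d>1$ the shapes of the cells matter. We then measure depth relative to each
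cell, after spreading the source at scale $t$.

\begin{proposition}\label{prop:cells}
Let $0<t\le1$. If $\EE\bigl[\Ex(X,\alpha)+\omega(X,2t)\bigr]\le\varepsilon$, then
\begin{equation}\label{eq:cells}
 n^{1+\sigma}(\varepsilon/t)^d\,t^{\kappa\sigma(j+1)}\ge c.
\end{equation}
\end{proposition}
\begin{proof}
\textit{Spreading the source.} Let $X'=X+tV$, where $V$ is uniform in the unit ball
and independent of $X$. The Frostman estimate shows that $X'$ has density at most
$Ct^{\kappa-1}$. The event
\[
 G=\{\Ex(X,\alpha)+\omega(X,2t)\le2\varepsilon\}
\]
has probability at least $1/2$. On $G$, let $a_1\in\alpha$ be nearest to $X$. By
\eqref{eq:growth} at radius $2t$, we have $2t|a_1-Y|\le\varepsilon$. Then
\eqref{eq:identity} gives
\[
 \Ex(X',a_1)=\Ex(X',Y)+\Ex(X,a_1)+2(X'-X)\cdot(Y-a_1)\le3\varepsilon.
\]
Hence, on $G$, we have $X'\in Z_a$ for some $a\in\alpha$, possibly different from
$a_1$. Also $\Ex(\cdot,Y)\le2\varepsilon$ on $\overline B(X',t)$. We apply
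\eqref{eq:polar} twice with $x=X'$, the second time with the roles of $a$ and $Y$
exchanged and $z\in\overline B(X',t)$. The result is
\begin{equation}\label{eq:two}
 2(z-X')\cdot(Y-a)\le5\varepsilon\quad(z\in Z_a),\qquad 2t|Y-a|\le5\varepsilon.
\end{equation}

\textit{Removing the outer layers.} Let $v_a$ be the volume of $Z_a$. Cells of
volume zero contain $X'$ with probability zero, and we discard them. For the
others, John's theorem~\cite{J} gives a point $z_a$ and an ellipsoid $U_a$ centered
at the origin such that
\[
 z_a+U_a\subset Z_a\subset z_a+D\,U_a.
\]
With a constant $c_1>0$ to be chosen, put
\[
 \tau_a=c_1t^{1-\kappa}\Bigl(1+\frac1{nv_a}\Bigr).
\]
Let $Z_a'=z_a+(1-\tau_a)(Z_a-z_a)$ if $\tau_a<1$, and $Z_a'=\varnothing$ otherwise.
In both cases $Z_a\setminus Z_a'$ has volume at most $D\tau_av_a$. The cells have
disjoint interiors, so $\sum_av_a\le C$. Therefore
\[
 \PP\Bigl(X'\in\bigcup_a(Z_a\setminus Z_a')\Bigr)
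 \le Cc_1\sum_a\Bigl(v_a+\frac1n\Bigr)\le\frac14
\]
when $c_1$ is small enough. With probability at least $1/4$, then, $G$ occurs and
$X'\in Z_a'$ for some $a$.

\textit{Locating the projection.} On this event, convexity gives
$X'+\tau_aU_a\subset Z_a$. Let $\ell_1\le\dots\le\ell_D$ be the semiaxes of $U_a$.
By \eqref{eq:two}, $Y$ lies in the box $Q_a$ centered at $a$, aligned with the axes
of $U_a$, with half-sides $3w_i$, where
\[
 w_i=\min\Bigl\{\frac\varepsilon t,\frac\varepsilon{\tau_a\ell_i}\Bigr\},
 \qquad w_1\ge\dots\ge w_D.
\]
The box $Q_a$ is not random. Since $\ell_1\cdots\ell_D\ge cv_a$ and $\ell_D\le R+1$,
we have $\ell_1\cdots\ell_{j+1}\ge cv_a$. The definition of $\tau_a$ gives
$\tau_a^{j+1}v_a\ge ct^{(1-\kappa)(j+1)}/n$. Hence
\[
 w_1\cdots w_{j+1}\le Cn(\varepsilon/t)^{j+1}t^{\kappa(j+1)},\qquad
 w_1\cdots w_j\le(\varepsilon/t)^j.
\]
By Lemma~\ref{lem:cover}(i) and the identity $j(1-\sigma)+(j+1)\sigma=d$,
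\[
 \PP(Y\in Q_a)\le C(w_1\cdots w_j)^{1-\sigma}(w_1\cdots w_{j+1})^\sigma
 \le Cn^\sigma(\varepsilon/t)^d\,t^{\kappa\sigma(j+1)}.
\]
There are at most $n$ boxes, and their probabilities sum to at least $1/4$. This
proves \eqref{eq:cells}.
\end{proof}

\subsection{Rates and dimension bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:orders}(i), there is $\alpha\in\Acal_n(S)$ with
$\EE\,\Ex(X,\alpha)\le C\Delta_{n,r}$. If $d\le1$, apply
Proposition~\ref{prop:boundary} with any $\varepsilon>C\Delta_{n,r}$, and note that
$1/\kappa+1/d=1/h(\kappa,d)$.

Let $d>1$. We may assume $\Delta_{n,r}<1$. Take any $t\in(0,1]$ with
$t^{1+\kappa}>\Delta_{n,r}$. By Lemma~\ref{lem:modulus},
Proposition~\ref{prop:cells} applies with $\varepsilon=Ct^{1+\kappa}$. It gives
\[
 n^{1+\sigma}t^{\kappa(d+\sigma(j+1))}\ge c.
\]
Since $d+\sigma(j+1)=j(1+\sigma)+2\sigma$, this is
$n\,t^{(1+\kappa)h(\kappa,d)}\ge c$. Let $t^{1+\kappa}\downarrow\Delta_{n,r}$.
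\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Let $0<\kappa'<\kappa$ and $0<d'<d$. Lemma~\ref{lem:restrict} provides a set $F$ to
which Theorem~\ref{thm:main} applies with these exponents. Thus
$\ldim\ge h(\kappa',d')$, and continuity of $h$ finishes the proof. For absolutely
continuous $P$, take $\kappa=1$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:plane}]
The lower Ahlfors estimate bounds the size of a $t$-separated subset of the support
of $\mu$ by $Ct^{-d}$. Hence $q_{n,1}(\mu)\le Cn^{-1/d}$. The upper rate follows
from \eqref{eq:plane} and monotonicity in $n$. The lower rate is
Theorem~\ref{thm:main} with $\kappa=1$ and $F=K$.
\end{proof}

\section{Geometric Examples}\label{sec:examples}
\subsection{Convex constraints}
We state the first construction in $\R^m$, because it will be used with $m=D$ and
with $m=D-1$. Let $e$ be the last coordinate vector.

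\begin{proposition}\label{prop:convex}
Let $0<\sigma\le\lambda\le1$, and let $0\le i\le m-2$ be an integer. Put
\[
 g=\frac i2+\frac{\lambda\sigma}{\lambda+\sigma}.
\]
There are a closed convex set $S_0\subset\R^m$ and a bounded random point
$X_0=Y_0+\theta\nu$ with the following properties.
\begin{enumerate}
\item $Y_0\in S_0$, and $\nu$ is an outer normal to $S_0$ at $Y_0$ with
$\nu\cdot e=1$. The variable $\theta$ is uniform on $[1,2]$ and independent of
$(Y_0,\nu)$.
\item The law of $X_0$ is $(m-1+\lambda)$-Frostman, and that of $Y_0$ is
$(i+\sigma)$-Frostman.
\item For $0<\varepsilon\le1$ there is $\gamma\subset S_0$ with
$|\gamma|\le C\varepsilon^{-g}$ such that
$\dist(X_0,\gamma)^2-|X_0-Y_0|^2\le\varepsilon$ always.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\zeta\in\{0,1\}^{\mathbb N}$, put
\[
 u(\zeta)=\sum_{p\ge1}\zeta_p2^{-p/\lambda},\qquad
 f(\zeta)=\sum_{p\ge1}\zeta_p2^{-p/\sigma}.
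\]
Both maps take values in $[0,1]$ and are nondecreasing in the lexicographic order.
Define
\[
 \psi(s)=\int_0^s\sup\{u(\zeta):f(\zeta)\le s'\}\,ds',
\]
where the supremum of the empty set is $0$. This function is convex and
$1$-Lipschitz, and $u(\zeta)$ is a subgradient of $\psi$ at $f(\zeta)$. Set
\[
 S_0=\R^i\times\{0\}^{m-i-2}\times\{(s,s'):s'\le-\psi(s)\}.
\]
Take $z\in[0,1]^i$, $z'\in[0,1]^{m-i-2}$, $\zeta$ and $\theta\in[1,2]$ uniform and
independent, and put
\[
 Y_0=(z,0,f,-\psi(f)),\qquad \nu=(0,z',u,1).
\]
Property (1) follows from the subgradient inequality. In particular, $Y_0$ is the
projection of $X_0$ onto $S_0$.

The laws of $u$ and $f$ are the uniform self-similar measures of dimensions
$\lambda$ and $\sigma$, and they are Frostman with these exponents. This proves (2)
for $Y_0$. Projection onto a convex set is $1$-Lipschitz, so $Y_0$ and $\theta\nu$
are Lipschitz functions of $X_0$. Hence so is $(z,z',u,\theta)$, whose law is
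$(m-1+\lambda)$-Frostman. This proves (2) for $X_0$.

Let $a$ be the value of $Y_0$ for parameters $(\tilde z,\tilde\zeta)$, where
$\tilde\zeta$ and $\zeta$ share their first $l$ digits. Then
$|\tilde f-f|\le2^{-l/\sigma}$ and $|\tilde u-u|\le2^{-l/\lambda}$. Since
$\sigma\le\lambda$,
\begin{align*}
 |X_0-a|^2-|X_0-Y_0|^2
 &=|a-Y_0|^2+2\theta\bigl(\psi(\tilde f)-\psi(f)-u(\tilde f-f)\bigr)\\
 &\le|\tilde z-z|^2+2|\tilde f-f|^2+4|\tilde u-u|\,|\tilde f-f|\\
 &\le|\tilde z-z|^2+6\cdot2^{-l(1/\lambda+1/\sigma)}.
\end{align*}
Take the least $l$ for which the last term is at most $\varepsilon/2$. Use one
$\tilde\zeta$ for each word of length $l$, and let $\tilde z$ range over a
$\sqrt{\varepsilon/2}$-net of $[0,1]^i$. This proves (3).
\end{proof}

We also need a degenerate version, for any $m\ge1$. Take $S_0=\{0\}$, $Y_0=0$ and
$\nu=(z',1)$, with $z'$ uniform in $[0,1]^{m-1}$. Then (1) and (3) hold with $g=0$,
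and the law of $X_0$ is $m$-Frostman.

\subsection{A convex set with isolated points}
A point just outside a convex constraint has a Voronoi cell that resembles a
paraboloid. Source points just outside this cell project onto the convex set, yet
the isolated point serves them almost equally well. We add such points at a sparse
sequence of scales and place the source near the boundaries of their cells.

\begin{proposition}\label{prop:isolated}
Let $0<d\le D-1$, $\delta=\min\{d,1\}$ and $0\le\kappa\le\delta$. There are $P$ and
$S$, with $K\cap S=\varnothing$, which satisfy \textup{(1)} and \textup{(2)} of
Theorem~\ref{thm:sharp} and have $\ldim\le h(\kappa,d)$ for every $r$.
\end{proposition}
\begin{proof}
Write $d=j+\sigma$ as before. If $d>1$, take $S_0$ and $X_0=Y_0+\theta\nu$ from
Proposition~\ref{prop:convex} with $m=D-1$, $i=j-1$ and $\lambda=1$. If $d\le1$,
take the degenerate version in $\R^{D-1}$. In both cases the laws of $X_0$ and $Y_0$
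are Frostman with exponents $D-1$ and $d-\delta$, and
\begin{equation}\label{eq:hg}
 h(\kappa,d)=\frac{\kappa(\delta+2g)}{\kappa+\delta}.
\end{equation}

\textit{The scales.} Put $N_0=0$. For $l\ge1$ define
\[
 I_l=lN_{l-1}+1,\qquad J_l=\lceil I_l/\delta\rceil,\qquad
 N_l=\begin{cases}\lceil I_l/\kappa\rceil+4,&\kappa>0,\\ lJ_l+4,&\kappa=0.\end{cases}
\]
Then $N_{l-1}<I_l\le J_l\le N_l-4$, and
\begin{equation}\label{eq:scales}
 N_{l-1}/I_l\to0,\qquad I_l/J_l\to\delta,\qquad I_l/N_l\to\kappa.
\end{equation}

\textit{The constraint.} Let $s_l=4^{-J_l}/64$. Take the set $\gamma$ of property (3)
for $\varepsilon=s_l/2$, and let $\gamma_l=\gamma+s_le$. Define
\[
 \alpha_l=\bigl(2^{-I_l}\Z\cap[0,1)\bigr)\times\gamma_l,\qquad
 S=(\R\times S_0)\cup\bigcup_{l\ge1}\alpha_l.
\]
The set $S$ is closed, since each $\alpha_l$ is finite and lies within distance
$s_l\to0$ of $\R\times S_0$. Moreover $|\alpha_l|\le C2^{I_l+2gJ_l}$. Put
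\[
 R_l=|X_0-Y_0|^2-\dist(X_0,\gamma_l)^2
    =\max_{a\in\gamma_l}\bigl\{2\theta\,\nu\cdot(a-Y_0)-|a-Y_0|^2\bigr\}.
\]
Since $\nu$ is an outer normal and $\nu\cdot e=1$, we have $R_l\le2\theta s_l\le4s_l$.
For a lower bound, choose $a_1\in\gamma$ with $|X_0-a_1|^2-|X_0-Y_0|^2\le s_l/2$. By
convexity, $|a_1-Y_0|^2\le s_l/2$. Taking $a=a_1+s_le$ gives
\[
 R_l\ge2\theta s_l-\frac{s_l}2-2s_l\sqrt{s_l/2}-s_l^2\ge s_l.
\]
For fixed $(Y_0,\nu)$, the formula for $R_l$ shows that $R_l/\theta$ is
nondecreasing in $\theta$. Hence $R_l(\theta')-R_l(\theta)\ge s_l(\theta'-\theta)/2$
for $1\le\theta\le\theta'\le2$. We have shown that
\begin{equation}\label{eq:radius}
 \frac{2^{-J_l}}8\le\sqrt{R_l}\le\frac{2^{-J_l}}4,\qquad
 \bigl|\sqrt{R_l(\theta')}-\sqrt{R_l(\theta)}\bigr|
 \ge\frac{2^{-J_l}}{64}|\theta'-\theta|.
\end{equation}

\textit{The source.} The number
\[
 \xi_l=2^{-N_l}\bigl(\lfloor2^{N_l}\sqrt{R_l}\rfloor+2\bigr)
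\]
is a multiple of $2^{-N_l}$ and satisfies $\xi_l+2^{-N_l}<2^{-J_l}/2$. Define a
random number $W\in[0,1]$ through its binary digits. For each $l$:
\begin{itemize}
\item the places in $(N_{l-1},I_l]$, called \emph{free}, receive fair digits,
independent of each other and of $(Y_0,\nu,\theta)$;
\item the places in $(I_l,J_l]$ receive zeros;
\item the places in $(J_l,N_l]$ receive the digits of $\xi_l$.
\end{itemize}
Let $P$ be the law of $X=(W,X_0)$.

Let $W_l$ be the number formed by the first $I_l$ digits. Then
$\xi_l\le W-W_l\le\xi_l+2^{-N_l}$. So $W_l$ is the point of $2^{-I_l}\Z$ nearest to
$W$, and
\[
 \sqrt{R_l}+2^{-N_l}\le W-W_l\le\sqrt{R_l}+3\cdot2^{-N_l}.
\]
We have $\dist(X,\alpha_l)^2-\dist(X,\R\times S_0)^2=(W-W_l)^2-R_l$. By
\eqref{eq:radius} and continuity of the distance functions, it follows that
\begin{equation}\label{eq:shell}
 4^{-N_l}\le\dist(x,\alpha_l)^2-\dist(x,\R\times S_0)^2\le3\cdot2^{-J_l-N_l}
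 \qquad(x\in K,\ l\ge1).
\end{equation}
The left inequality shows that each $x\in K$ has a unique nearest point in $S$,
namely its projection onto $\R\times S_0$. Thus $T(X)=(W,Y_0)$, and $b\ge1$ on $K$.
The right inequality and Lemma~\ref{lem:orders}(ii) give
$\Delta_{n,r}\le C2^{-J_l-N_l}$ for $n\ge|\alpha_l|$. By \eqref{eq:hg} and
\eqref{eq:scales},
\[
 \ldim\le\lim_{l\to\infty}\frac{I_l+2gJ_l}{J_l+N_l}=h(\kappa,d).
\]

\textit{The ball estimate for $P$.} If $W$ lies in a given interval of length
$2^{-p}$, there are at most three possibilities for its first $p$ digits. Let $A(p)$
be the number of free places up to $p$. Given $X_0$, any word of length $p$ has
probability at most $2^{-A(p)}$. The ratio $A(p)/p$ is nondecreasing along the free
places and nonincreasing along the others. Also $A(N_l)/N_l\to\kappa$. Therefore
$A(p)\ge(\kappa-o(1))p$. As the law of $X_0$ is $(D-1)$-Frostman, $P$ is
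$k'$-Frostman for every $0<k'<D-1+\kappa$.

\textit{The ball estimate for $\mu$.} Now condition only on $(Y_0,\nu)$, so that
$\theta$ remains uniform. Let $J_l\le p<J_{l+1}$ and $p'=\min\{p,N_l\}$. Prescribing
the first $p$ digits of $W$ fixes $A(p)$ free digits. It also confines $\sqrt{R_l}$
to an interval of length $2\cdot2^{-p'}$. By \eqref{eq:radius}, it confines $\theta$
to an interval of length $C2^{J_l-p'}$. The conditional probability of the word is
thus at most $C2^{-A'(p)}$, where $A'(p)=A(p)+p'-J_l$.

If $p\le I_{l+1}$, then \eqref{eq:scales} gives
\[
 p-A'(p)\le N_{l-1}+J_l-I_l\le(1-\delta+o(1))p.
\]
If $I_{l+1}<p<J_{l+1}$, then $A'(p)\ge I_{l+1}-N_l\ge(\delta-o(1))p$. In both cases
$A'(p)\ge(\delta-o(1))p$. As the law of $Y_0$ is $(d-\delta)$-Frostman, the law $\mu$
of $(W,Y_0)$ is $d'$-Frostman for every $0<d'<d$.
\end{proof}

\subsection{Optimality of the exponents}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
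Suppose first that $\kappa=1$ or $d\le\kappa$. Then $\sigma\le\kappa$. Apply
Proposition~\ref{prop:convex} with $m=D$, $i=j$ and $\lambda=\kappa$. Let $S=S_0$, and
let $P$ be the law of $X_0$. Here $b\ge1$ on $K$ and $g=h(\kappa,d)$. Property (3) of
that proposition and Lemma~\ref{lem:orders}(ii) give $\Delta_{n,r}\le Cn^{-1/g}$.
Theorem~\ref{thm:main} gives the reverse inequality.

In all other cases $\kappa\le\min\{d,1\}$, and we use
Proposition~\ref{prop:isolated}. The inequality $\ldim\ge h(\kappa,d)$ is trivial for
$\kappa=0$. For $\kappa>0$, it follows from Theorem~\ref{thm:main} with smaller
exponents and the continuity of $h$.
\end{proof}

\begin{remark}\label{rem:optimal}
Suppose Theorem~\ref{thm:converse} held for some $\kappa$ with an exponent
$0<\beta<1+1/\kappa$. Choose $\kappa_1\in(\kappa,1]$ with $\beta<1+1/\kappa_1$, or
$\kappa_1=1$ if $\kappa=1$. In the example of Theorem~\ref{thm:sharp} for
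$(\kappa_1,1)$, the source is $(D-1+\kappa)$-Frostman. For each $d'<1$, any $n$ balls
of radius $cn^{-1/d'}$ carry at most half of $\mu$, so $q_{n,1}(\mu)\ge cn^{-1/d'}$.
We would get $\ldim\ge1/\beta>h(\kappa_1,1)$, a contradiction.
\end{remark}

\appendix
\section{Dimension and Covering Facts}

\begin{lemma}\label{lem:cover}
Let $\nu$ be an $s$-Frostman measure on $\R^D$.

\textup{(i)} Let $s=j+\sigma$, where $0\le j\le D-1$ is an integer and
$0<\sigma\le1$. A rectangular box with half-sides $w_1\ge\dots\ge w_D>0$ has mass at
most $Cw_1\cdots w_jw_{j+1}^\sigma$.

\textup{(ii)} Let $s=D-1+\kappa$, and let $Z\subset\overline B(0,R+1)$ be nonempty,
compact and convex. Then $\nu\{x:\dist(x,\partial Z)\le t\}\le Ct^\kappa$ for
$0<t\le1$, with $C$ independent of $Z$.
\end{lemma}
\begin{proof}
The box in (i) is covered by $C\prod_{i\le j}(w_i/w_{j+1})$ balls of radius
$w_{j+1}$. For (ii), the projection onto $Z$ is $1$-Lipschitz and maps the sphere
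$\partial B(0,R+2)$ onto $\partial Z$. Hence the $t$-neighborhood of $\partial Z$ is
covered by $Ct^{1-D}$ balls of radius $3t$. In both cases, add the masses of the
balls.
\end{proof}

\begin{lemma}\label{lem:restrict}
Under the hypotheses of Corollary~\ref{cor:dim}, let $0<k'<D-1+\kappa$ and $0<d'<d$.
There is a Borel set $F\subset K$ with $P(F)>0$ such that $P|_F$ is $k'$-Frostman and
$T_*(P|_F)$ is $d'$-Frostman.
\end{lemma}
\begin{proof}
For a probability $\nu$, consider the lower local dimension
$\liminf_{t\downarrow0}\log\nu(B(x,t))/\log t$. Its essential infimum is
$\inf\{\dim_HA:\nu(A)>0\}$, and its essential supremum is $\dim_H^*\nu$; see
\cite[Section~10.1]{F}. Hence there are $t_0>0$ and a Borel set $F$ of positive
measure such that
\[
 P(B(x,t))\le t^{k'},\qquad \mu(B(T(x),t))\le t^{d'}\qquad(x\in F,\ 0<t<t_0).
\]
A ball that meets $F$, or $T(F)$, lies in a ball of twice the radius centered in
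that set. This gives both estimates for radii below $t_0/2$. For larger radii, use
that the total mass is at most one.
\end{proof}

\end{document}
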